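# A 2.45-Approximation for Routing Vehicles to Minimize Fuel Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time 2.45-approximation algorithm for the cumulative vehicle routing problem with one depot, a symmetric metric, indivisible objects and any number of offloads. The weights and the capacity are arbitrary. Gaur, Mudgal and Singh proved the factor 4 for this problem, and the best published factor known to us is the randomized 3.194 of Zhao and Xiao. Our factor is also below the 2.5 known for infinite capacity. The algorithm builds paths that lead towards the depot and partitions them so that cargo is carried mainly in that direction.

**Keywords:** Approximation Algorithms, Cumulative Vehicle Routing Problem, Tour Partitioning, Matroid Parity

## 1. Introduction

A loaded vehicle burns more fuel than an empty one, so a short schedule need not be economical. The cumulative vehicle routing problem of Kara, Kara and Yetis [9] models this by making the fuel rate an affine function of the load. A good schedule must keep the total distance small, avoid detours with heavy cargo, and pack the objects into few trips.

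Gaur, Mudgal and Singh [6] showed that partitioning a traveling salesperson tour achieves a constant factor. We obtain a smaller factor by changing both the structure that is partitioned and the way it is cut.

### 1.1. Cumulative VRPs

**Input.** We are given a symmetric metric $c$ on $\{0,1,\dots,n\}$, where $0$ is the depot, and we write $d_v=c(0,v)$. Each vertex $v\ne0$ holds an indivisible object of weight $0<w_v\le Q$, where $Q$ is the capacity. A vehicle with cargo $w$ uses $a+bw$ units of fuel per unit distance, where $a,b>0$. All data are rational. Infinite capacity is the case $Q=\sum_v w_v$.

**Feasible solution.** A schedule is a collection of directed cycles through the depot, called *subtours*. Every other vertex lies on exactly one subtour, and each subtour collects weight at most $Q$. The number of subtours is unrestricted.

**Objective.** Let $|C|$ be the length of a subtour $C$, and let $d_v^S$ be the distance over which schedule $S$ carries object $v$. We minimize
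$$f(S)=a\sum_{C\in S}|C|+b\sum_v w_vd_v^S .$$

### 1.2. Our contributions

Theorem 7 of [6] treats four variants. Its factors are 2.5 for infinite capacity with equal or unequal weights, 3.186 for finite capacity with equal weights, and 4 for the general problem. We prove the factor **2.45 for all four variants** (Theorem 8).

The proof adds three ingredients to earlier work.

1. We partition pairs of paths directed towards the depot. A single additional cut limits the cost of carrying cargo against this direction.
2. We correlate the partitions of the two paths in a pair, so that a heavy object at their common end is collected at a discount. The paths are chosen with these discounts taken into account.
3. When the capacity is large, a prize-collecting tree selects objects to be collected separately.

## 2. Previous Work

Tour partitioning goes back to Haimovich and Rinnooy Kan [7] and, for unequal weights, to Altinkemer and Gavish [1]. Friggstad et al. [5] improved it by holding part of the capacity in reserve and by matching heavy objects. We use both ideas. Zhao and Xiao [13] applied the reserve to cumulative VRPs. They obtained randomized factors of 3.194 for indivisible objects and 2.5 for divisible ones.

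For the distance objective, Zhao and Xiao [14] recently used weighted graphic matroid parity to construct a tour of length at most $\sum_C(2|C|-2\max_{v\in C}d_v)$. Here the sum ranges over any feasible schedule. Wang [12] combined this tour with local search and obtained the factor $5/2$ for indivisible objects. Lemma 1 below is a variant of the construction of [14]. It retains the two paths to each chosen vertex, allows charges on these vertices, and adds the parity correction of Christofides [3].

Our rounding of objects that straddle a cut is in the spirit of Shmoys and Tardos [11]. The excess of a path is a standard notion in orienteering [2].

Besides weighted matching, we use the following three results.

**Theorem 1 ([6, Lemma 1]).** *A subtour of length $L$ that collects weight $W$ uses at most $(a+bW/2)L$ fuel in the better of its two directions.*

**Theorem 2 (Iwata and Kobayashi [8]).** *Suppose the columns of a matrix over $\mathrm{GF}(2)$ are partitioned into pairs with rational costs. A minimum-cost column basis that is a union of pairs can be found in deterministic polynomial time, if one exists.*

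**Theorem 3 (Post and Swamy [10]; Dezfuli et al. [4, Theorem 3.1]).** *Given a root and nonnegative edge costs and vertex penalties, one can find in deterministic polynomial time a rooted tree with the following property. Its cost plus the penalties of the vertices it misses is at most the same quantity for any collection of rooted paths.*

## 3. Our Results

Multiply the weights and $Q$ by $b/a$, and divide the fuel by $a$. We may then assume $a=b=1$. Put $\rho=2.45$ and $y^+=\max(y,0)$.

Fix an optimal schedule. Sums over $C$ range over its subtours. Let $\ell_v$ be the distance over which it carries object $v$, let $D_C=\max_{v\in C}d_v$, and let $L^*=\sum_C|C|$. Then
$$OPT=L^*+\sum_v w_v\ell_v,\qquad \ell_v\ge d_v,\qquad |C|\ge 2D_C .$$

Our constructions may pass through a vertex without collecting its object. Shortcutting such visits increases neither lengths nor carrying distances.

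The *excess* of a step from $u$ to $v$ is $e(u,v)=c(u,v)+d_v-d_u\ge0$. A step to the depot has excess zero. Along a path from $v$ to the depot, the excesses add up to the length of the path minus $d_v$. Hence every schedule satisfies
$$\text{fuel}=\text{length}+\sum_v w_vd_v+\sum_{\text{steps}}\text{load}\cdot\text{excess}. \tag{1}$$

Give every vertex $z\neq0$ a weightless twin $z'$ at the same location. A *frame* consists of a set $Z$ of original vertices, called *anchors*, and two paths for each anchor $z$, called its *arms*. One arm runs from $z$ to the depot and the other from $z'$ to the depot. Every non-depot vertex lies on exactly one arm. We write $E_z$ for the total excess of the two arms of $z$, so their total length is $E_z+2d_z$.

**Lemma 1.** *Let $k>0$, $A\in[3k/2,2k]$ and charges $\gamma_v$ be rational. In polynomial time one can compute a frame such that, for every choice of one non-depot vertex $z_C$ on each optimal subtour $C$,*
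$$\sum_{z\in Z}(kE_z+\gamma_zd_z)\le\sum_C\Big(A|C|-(4A-4k-\gamma_{z_C})\,d_{z_C}\Big).$$

*Proof.* Call $(T,Z)$ *admissible* if $T$ is a spanning tree on all vertices, twins included, and each component of $T-0$ contains exactly one vertex of $\{z,z':z\in Z\}$. Put $\kappa=2A-2k$ and $X=c(T)-2\sum_{z\in Z}d_z$. We first find an admissible pair minimizing $\kappa X+\sum_{z\in Z}\gamma_zd_z$.

Take the direct sum of the graphic matroids of two copies of the complete graph. Form the following pairs, using parallel elements where an edge is needed more than once.

- For each edge $uv$ not incident with the depot, take its two copies, at cost $\kappa c(u,v)$.
- For distinct $u,v\ne0$, take $0u$ and $0v$ in the first copy, at cost $\kappa(d_u+d_v)$.
- For each original vertex $z\ne0$, take $0z$ and $0z'$ in the second copy, at cost $(\gamma_z-2\kappa)d_z$.

A union of pairs is a basis exactly when its non-depot edges form a forest and every component of this forest receives one depot edge in each copy. Such a basis describes an admissible pair, and its cost is our objective. Every admissible pair arises this way, because the depot has even degree $2|Z|$ in $T$. So Theorem 2 finds the minimum.

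Next we turn $(T,Z)$ into a frame. The paths in $T$ from the anchors and their twins to the depot are disjoint except at the depot. Let $T'$ be the forest left after deleting their edges. Then $c(T')\le X$.

Let $J$ be a minimum-cost perfect matching on the odd-degree vertices of $T'$. These vertices can be paired by edge-disjoint paths of $T'$, so $c(J)\le X$. Shortcutting the optimal schedule to a cycle through them gives $c(J)\le L^*/2$.

Every component of $T'+J$ is Eulerian and meets one of the deleted paths. Insert its Euler tour at one such meeting vertex. Then shortcut repeated visits, keeping each path vertex at its position on its own path. The result is a frame with $\sum_zE_z\le X+c(J)$. The numbers $2A-3k$ and $4k-2A$ are nonnegative and sum to $k$. Using them as weights for the two bounds on $c(J)$ gives
$$k\sum_zE_z\le \kappa X+(2k-A)L^* .$$

Finally, insert each twin directly after its original in the optimal schedule, and delete the edge $z_Cz_C'$ from each subtour. This gives an admissible pair with tree cost $L^*$ and anchors $z_C$. Comparing it with the minimizer proves the lemma. ∎

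We now partition the arms. Choose a rational $q$ with $0<q<Q$, and let $\delta=Q-q$ be the reserve. Define
$$g_v=\min\Big\{1,\frac{w_v+(w_v-\delta)^+}{q}\Big\},\qquad \pi_v=(w_v+2g_v)d_v,\qquad \eta=\min\Big\{\frac q2,\ 0.114+0.194q\Big\}.$$
Call $v$ *big* if $\delta<w_v<q$, and define its *bonus* by
$$B_v=\frac{(\min\{w_v,Q-w_v\}-\delta)^+}{q}.$$
The bonus is positive exactly for big objects. There are no big objects when $q\le Q/2$. The definitions give
$$g_v\le \frac{w_v}{q}+B_v\quad\text{for all }v,\qquad g_v\ge\frac{\delta}{q}+2B_v\quad\text{for big }v. \tag{2}$$
Put $\sigma_v=\delta/q$ for big $v$, and $\sigma_v=0$ otherwise.

**Lemma 2.** *Consider the two arms of an anchor $z$, and let sums range over their objects. For each of the following bounds, feasible subtours that collect these objects and satisfy the bound can be computed in polynomial time.*

1. *The fuel is at most $(1+q/2)E_z+(2+2\eta)d_z+\sum\pi_v$.*
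2. *If $q=2Q/3$ and $z$ is big, the fuel is at most $(1+q/2)E_z+(3-4B_z)d_z+\sum\pi_v$.*
3. *If $q>Q/2$, the length is at most $E_z+2(1-\sigma_z)d_z+2\sum g_vd_v$.*

*Proof.* We give random constructions that meet the bounds in expectation. Section 3.1 removes the randomness.

In parts 2 and 3, the object at a big anchor is set aside and treated separately. Every other object with $g_v=1$ gets its own subtour, which has length $2d_v$ and fuel $\pi_v$. All these objects now count as weightless on the arms. The remaining weights are smaller than $q$.

*Cutting one arm.* Lay out its objects in order as consecutive intervals $I_v$ of length $w_v$, starting at $0$. Given $s\in(0,q)$ and $U\in[0,1]$, cut the line at $s,s+q,s+2q,\dots$. If a cut falls in $I_v$, break the arm at $v$, so that one piece ends at $v$ and the next begins there.

Let $\xi$ be the distance of this cut from the left end of $I_v$, and let $\hat w=\min(w_v,\delta)$. The object goes

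- to the later piece if $\xi\le U\hat w$;
- to the earlier piece if $w_v-\xi<(1-U)\hat w$;
- to a subtour of its own otherwise.

This rule has three properties.

**(P1)** Each piece receives weight at most $q+U\delta+(1-U)\delta=Q$. The first piece receives at most $N=s+(1-U)\delta$.

**(P2)** Fix $U$ and let $s$ be uniform. A break occurs at $v$ with probability $w_v/q$, and $v$ gets its own subtour with probability $(w_v-\hat w)/q$. Each event adds length $2d_v$, for an expected total of $2g_vd_v$.

**(P3)** Fix $s$ and let $U$ be uniform. The expected weight that $v$ contributes to a piece is at most the length of the part of $I_v$ in that piece. Indeed, $v$ goes to the later piece with probability $(1-\xi/\hat w)^+\le1-\xi/w_v$, and the earlier piece is symmetric.

Every piece other than the first is served *forwards*: the vehicle drives empty to its first vertex, follows the arm, and returns directly from its last vertex.

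The *position* of a step is the total weight laid out before it. By (P3), a step at position $y>s$ has expected load at most $(y-s)\bmod q$, given $s$. The mean of this expression over all $s\in(0,q)$ is $q/2$.

It remains to serve the two first pieces. In parts 1 and 2, let $s_1$ and $U_1$ be independent and uniform, and use $s_2=q-s_1$ and $U_2=1-U_1$ on the second arm. The bounds in (P1) then satisfy $N_1+N_2=Q$.

*Part 1.* One vehicle serves the first piece of arm 1 backwards, ending at $z$, and then the first piece of arm 2 forwards. This is feasible because $N_1+N_2=Q$. We may also make one extra break in the first piece of arm 1, in which case the part beyond that break is served forwards by its own subtour.

We first bound the loads, wherever the extra break is placed. On arm 2, a step at position $y<s_2$ has expected load at most $y+s_1=(y-s_2)\bmod q$. On arm 1, a step at position $y<s_1$ carries at most the whole first piece, whose expected weight is at most $s_1$. Since
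$$\int_y^q s\,ds=\int_y^q(y-s+q)\,ds,$$
every step of either arm has expected load at most $q/2$. Charging every step its forward excess in (1) therefore costs at most $qE_z/2$.

Reversing a step changes its excess by $e(v,u)-e(u,v)=2(d_u-d_v)$. Thus each object $v$ carried backwards to $z$ adds $2w_v(d_z-d_v)$ to this charge. We choose the extra break so that these corrections and the cost of the break total at most $2\eta d_z$ in expectation.

Put $y^*=\ln(1+q)$ and
$$\varphi(y)=\frac{\big((1+q)e^{-y}-1\big)^+}{q}.$$
Then $\varphi(0)=1$, the function vanishes from $y^*$ onwards, and
$$\int_0^\infty\varphi=1-\frac{y^*}{q}=\Pr[s_1>y^*].$$

If $s_1\le y^*$, set $Y=s_1$ and make no extra break. Otherwise draw $Y$ independently, with density proportional to $\varphi$. If this $Y$ lies in some $I_v$, make the extra break at $v$, so that only objects before $v$ are carried backwards.

On $(0,y^*)$ the variable $Y$ has density $1/q+\varphi=-\varphi'$. Hence $\Pr[Y>y]=\varphi(y)$. Together with (P3), this shows that the expected weight of $v$ carried backwards is at most $\int_{I_v}\varphi$. The extra break falls at $v$ with probability exactly $\int_{I_v}\varphi$.

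If the extra break falls at a vertex with $d_v>d_z$, move it to the next vertex of the piece whose distance from the depot is at most $d_z$. Omit it if there is no such vertex. The additional objects carried backwards have negative corrections.

With $\bar d_v=\min(d_v,d_z)$, the corrections and the extra break thus cost at most
$$\sum_v\big(2(d_z-\bar d_v)+2\bar d_v\big)\int_{I_v}\varphi\ \le\ 2d_z\Big(1-\frac{\ln(1+q)}q\Big).$$
The function $\ln(1+q)/q=\int_0^1(1+qt)^{-1}dt$ is convex. Its tangents at $0$ and $1$ show that it is at least $1-q/2$ and at least $0.886-0.194q$. The displayed cost is therefore at most $2\eta d_z$. Adding the length $E_z+2d_z$ of the arms, and using (1) and (P2), proves part 1.

*Part 2.* Serve both first pieces forwards by separate subtours. This adds length $2d_z$. Give object $z$ to a first piece $i$ with $N_i+w_z\le Q$ if there is one, and to its own subtour otherwise. The latter requires $Q-w_z<N_1<w_z$, which has probability at most $(2w_z-Q)^+/q$.

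Given $s_i$, the expected weight that $z$ adds to piece $i$ is at most $q-s_i$. This is immediate if $w_z\le q-s_i$. Otherwise, since $w_z>\delta$, the probability that $z$ fits is
$$\Big(1-\frac{w_z-(q-s_i)}{\delta}\Big)^+\le\frac{q-s_i}{w_z}.$$
So every step at position $y$ has expected load at most $(y-s_i)\bmod q$, given $s_i$. No cargo moves backwards.

The expected fuel therefore exceeds $(1+q/2)E_z+2d_z+\sum\pi_v$ by at most
$$2d_z\Big(1-g_z+\frac{(2w_z-Q)^+}{q}\Big)=2d_z\frac{|2w_z-Q|}{q}=(1-4B_z)d_z .$$

*Part 3.* Use $U=1$ on both arms, so that the first pieces weigh at most $s_1$ and $s_2$. Let $s_1$ be uniform. If $z$ is not big, take $s_2=q-s_1$ and serve the first pieces together. The bound follows from (P2).

If $z$ is big, put $h=Q-w_z$ when $w_z\le Q/2$, and $h=\delta$ otherwise. Then $0<h<q$. Take $s_2=(h-s_1)\bmod q$, which is uniform.

With probability $h/q$ we have $s_1+s_2=h$. Since $h+w_z\le Q$, one subtour then takes both first pieces and $z$. Otherwise $s_1+s_2=h+q$, and we proceed as follows.

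- If $w_z\le Q/2$, serve the two pieces and $z$ by three subtours, at extra length $4d_z$.
- If $w_z>Q/2$, then $h+q=Q$. Serve the pieces together and $z$ alone, at extra length $2d_z$.

The expected extra lengths are $4d_z(w_z-\delta)/q$ and $2d_z(1-\delta/q)$, respectively. Both equal $2(g_z-\sigma_z)d_z$. ∎

Call a pair $\{u,v\}$ *feasible* if $w_u+w_v\le Q$. Let $f_{uv}$ be the least fuel of a subtour collecting just these two objects.

**Theorem 4.** *Let $q\in(0,Q)$ and $A\in[3/2+3q/4,\ 2+q]$ be rational, and put $\beta=2A-3-q-\eta$. The following schedules can be computed in polynomial time. Their bounds hold for every set $M$ of disjoint feasible pairs and every choice of non-depot vertices $z_C\in C$.*

1. *A schedule $S_1$ with*
$$f(S_1)\le\sum_C\big(A|C|-2\beta D_C\big)+\sum_v\pi_v-\sum_{\{u,v\}\in M}(\pi_u+\pi_v-f_{uv}).$$
2. *If $q=2Q/3$, a schedule $S_2$ with*
$$f(S_2)\le\sum_C\big(A|C|-2(\beta+\theta_{z_C})d_{z_C}\big)+\sum_v\pi_v,$$
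*where $\theta_z=(\eta-\frac12+2B_z)^+$ for big $z$, and $\theta_z=0$ otherwise.*
3. *If $q>Q/2$, a schedule $S_3$ with*
$$f(S_3)\le\sum_C\Big(\big(2+\tfrac34Q\big)|C|-2(1+k\sigma_{z_C})d_{z_C}\Big)+2k\sum_vg_vd_v,$$
*where $k=1+Q/2$.*

*Proof.* For $S_1$, compute a maximum-weight matching of feasible pairs with weights $\pi_u+\pi_v-f_{uv}$. Serve the matched pairs by their own subtours and regard them as weightless afterwards. Apply Lemma 1 with $k=1+q/2$ and $\gamma_z=2+2\eta$, followed by Lemma 2(1). In the comparison, choose $z_C$ farthest from the depot.

For $S_2$, omit the matching and use the better of Lemma 2(1) and 2(2) at each big anchor. This corresponds to $\gamma_z=2+2\eta-2\theta_z$.

For $S_3$, apply Lemma 1 with $k=1+Q/2$, with $2+3Q/4$ in place of $A$, and with $\gamma_z=2k(1-\sigma_z)$. Then use Lemma 2(3) and orient each subtour by Theorem 1. ∎

The next three theorems cover all values of the normalized capacity.

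**Theorem 5.** *If $Q\ge1.7$, a schedule with fuel at most $\rho\cdot OPT$ can be computed in polynomial time.*

*Proof.* We always take $q\le Q/2$, so that $\pi_v\le(1+2/q)w_vd_v$ by (2). We use the bound for $S_1$ with $M=\emptyset$.

*Suppose $Q\le4$.* Take $q=\min(Q/2,1.26)$ and $A=\rho$. Then $2\beta=3.572-2.388q$. Since $\sum_{v\in C}w_vd_v\le QD_C$ and $2/q>1.45$, it suffices to show that
$$(2/q-1.45)\,Q\le3.572-2.388q .$$
If $Q=2q$, this says $0.428\le0.512q$, which holds because $q\ge0.85$. If $q=1.26$, the left side is below $0.55$ and the right side is above $0.56$.

*Suppose $Q>4$.* We return the better of two schedules. The first is $S_1$ with $q=4/3$ and $A=2.5$. It satisfies
$$f(S_1)\le2.5L^*-0.588\sum_CD_C+2.5\sum_vw_vd_v. \tag{3}$$

For the second schedule $S'$, apply Theorem 3 with the depot as root, edge costs $4c$ and penalties $3w_vd_v$. Let $T$ be the resulting tree.

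If $T$ contains objects, double and shortcut it to a cycle, and regard this cycle as the two arms of one of its vertices. Lemma 2(1) with $q=2$ has $\eta\le1$, so it collects these objects with fuel at most $4c(T)+2\sum_{v\in T}w_vd_v$.

Treat these objects as weightless, and collect the others by the construction of $S_1$ with $q=1/2$ and $A=2$. Here $2\beta=0.578$. Altogether,
$$f(S')\le2L^*-0.578\sum_CD_C+2\sum_vw_vd_v+\Big(4c(T)+3\sum_{v\notin T}w_vd_v\Big).$$

On each optimal subtour $C$, the vertices with $\ell_v\le9D_C/8$ form a path to the depot of length at most $9D_C/8$. Every other vertex of $C$ has $\ell_v>9d_v/8$, and hence $d_v\le8(\ell_v-d_v)$. Comparing $T$ with these paths in Theorem 3 gives
$$f(S')\le2L^*+3.922\sum_CD_C+2\sum_vw_vd_v+24\sum_vw_v(\ell_v-d_v). \tag{4}$$

Add $0.9$ times (3) to $0.1$ times (4). The coefficient of $\sum_CD_C$ is negative, and the remaining terms are
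$$2.45L^*+2.45\sum_vw_vd_v+2.4\sum_vw_v(\ell_v-d_v)\le\rho\cdot OPT.\qquad ∎$$

For smaller capacities we return the better of $S_1$ and one of $S_2,S_3$. The two analyses share a calculation, which we give first.

Average the bounds of Theorem 4, with weight $1-p$ on $S_1$ and weight $p$ on the other schedule. These bounds hold for all choices of $M$ and $z_C$, so we may make the choices at random. Let $\omega_v=w_v/Q$, and use the following notation.

| Other schedule | $x$ | $m$ | $\beta'$ | $\sigma'_z$ |
|---|---|---|---|---|
| $S_2$ | $\rho-A$ | $1$ | $\beta$ | $\theta_z$ |
| $S_3$ | $\rho-(1-p)A-p(2+\frac34Q)$ | $1+pQ/2$ | $1$ | $k\sigma_z$ |

Subtract $\rho\cdot OPT$ from the average. By (2) and $\ell_v\ge d_v$, object $v$ contributes at most $2(r\omega_v+mB_v)d_v$, where
$$r=\frac Qq-\frac{(\rho-1)Q}{2}\ \text{ for }S_2,\qquad r=\frac{mQ}q-\frac{(\rho-1+p)Q}{2}\ \text{ for }S_3 .$$

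Write $[\,\cdot\,]$ for an indicator, so that $d_v=\int_0^\infty[t<d_v]\,dt$. With $M=\emptyset$ and $z=z_C$, subtour $C$ contributes at most $2\int_0^{|C|/2}F(t)\,dt$, where
$$F(t)=\sum_{v\in C:\ d_v>t}(r\omega_v+mB_v)-x-(1-p)\beta\,[t<D_C]-p\,\mathbb E\big((\beta'+\sigma'_z)[t<d_z]\big). \tag{5}$$
We say that $v$ is *present* at $t$ if $d_v>t$. Put
$$\Delta=x+(1-p)\beta+p\beta'-r .$$
In both applications $x,r,\Delta\ge0$. In particular, $F(t)=-x\le0$ for $t\ge D_C$. If $C$ has no big object, choosing $z$ farthest from the depot gives $F(t)\le-\Delta$ for $t<D_C$. So only subtours with big objects need further work.

For some subtours with two big objects $u,v$, where $u$ is visited first, we put $\{u,v\}$ into $M$ with probability $\psi/(1-p)$. Here $\psi=0.35$, and we will always have $\psi\le1-p$. We call this *pairing* $u$ and $v$.

Let $H=(d_u+c(u,v)+d_v)/2$. Then $\max(d_u,d_v)\le H\le|C|/2$, and
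$$f_{uv}\le2H+w_ud_u+w_vd_v+2w_u(H-d_u),\qquad \ell_u\ge d_u+2(H-d_u).$$
Using this stronger bound on $\ell_u$, pairing replaces $F$ by $F+\Psi$, where
$$\Psi(t)=\psi\big([t<H]-g_u[t<d_u]-g_v[t<d_v]\big)-2.1\,w_u\,[d_u\le t<H]. \tag{6}$$
The constant $2.1$ is $\rho-\psi$. It now suffices to make the integrand nonpositive for every $C$ and $t$.

**Theorem 6.** *If $0.6\le Q\le1.7$, a schedule with fuel at most $\rho\cdot OPT$ can be computed in polynomial time.*

*Proof.* Use $S_1$ and $S_2$ with $q=2Q/3$, $A=\min(2+q,\rho)$ and $p=1/3$. Then
$$\eta=0.114+0.194q,\qquad r=1.5-0.725Q>0,\qquad \Delta=A-2.164-0.071Q .$$
We need three inequalities:
$$\Delta\ge0.15,\qquad \Delta+\eta/3\ge\tfrac14,\qquad \Delta+r/3\ge\tfrac14 . \tag{7}$$
Their left sides are concave in $Q$, so it suffices to check the endpoints. At $Q=0.6$ they exceed $0.193$, $0.257$ and $0.548$. At $Q=1.7$ they exceed $0.165$, $0.276$ and $0.254$.

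A big object has $\omega_v>1/3$, $B_v\le1/4$ and $g_v\ge\frac12+2B_v$. Thus $C$ has at most two big objects.

*One big object.* Choose it as $z$. For $t<d_z$,
$$F(t)\le-\Delta+B_z-\theta_z/3\le-\Delta-\eta/3+\tfrac16+B_z/3\le0 .$$
For $d_z\le t<D_C$, the objects present weigh at most $2Q/3$. Hence
$$F(t)\le\tfrac23r-x-\tfrac23\beta\le-\tfrac23\Delta\le0 .$$

*Two big objects $u,v$.* Choose $z$ farthest from the depot, and pair $u$ and $v$. If both are present, then
$$F+\Psi\le-\Delta+(1-2\psi)(B_u+B_v)\le-\Delta+0.15\le0 .$$
If exactly one is present and its bonus is $B$, the absent one saves at least $r/3$. Therefore
$$F+\Psi\le-\Delta-r/3+B+\psi\big(\tfrac12-2B\big)\le-\Delta-r/3+\tfrac14\le0 .$$
If neither is present, then $F\le0$. Also $\Psi\le0$, because $2.1w_u>0.7Q>\psi$. ∎

**Theorem 7.** *If $Q\le0.6$, a schedule with fuel at most $\rho\cdot OPT$ can be computed in polynomial time.*

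*Proof.* Use $S_1$ and $S_3$ with $q=0.7Q$ and $A=2+q$. Since $\eta\le q/2$, we may replace $\beta$ by its lower bound $1+0.35Q$. Take $p=0.625$ if $Q\le0.35$, and $p=0.56$ otherwise. Then
$$x\ge0.45-0.75Q\ge0,\qquad r=\tfrac{10}7-\big(0.725-\tfrac3{14}p\big)Q,\qquad \Delta=\tfrac3{140}+\big(0.375-\tfrac{43}{70}p\big)Q .$$
Also $1\le r\le10/7$ and $2m/7\le\psi$. We need
$$\Delta\ge0,\qquad \Delta+\tfrac37pk-\tfrac27m\ge0,\qquad \Delta+\tfrac r2-p\ge0 . \tag{8}$$
For fixed $p$, the left sides are affine in $Q$. Their endpoint values, rounded down, are as follows.

| $p$ | $Q$ | First | Second | Third |
|---|---|---|---|---|
| 0.625 | 0 | 0.0214 | 0.0035 | 0.1107 |
| 0.625 | 0.35 | 0.0183 | 0.0160 | 0.0041 |
| 0.56 | 0.35 | 0.0322 | 0.0005 | 0.0806 |
| 0.56 | 0.6 | 0.0400 | 0.0183 | 0.0128 |

A big object now satisfies
$$B_v\le\tfrac27,\qquad \omega_v\ge0.3+0.7B_v,\qquad g_v\ge\tfrac37+2B_v,\qquad \sigma_v=\tfrac37 .$$
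Let $B_C>0$ be the total bonus on $C$, and put $\mu=\min(1,7B_C/2)$. With probability $\mu$, choose as $z$ the big object of $C$ farthest from the depot. Otherwise choose the vertex of $C$ farthest from the depot.

*Suppose $B_C\le2/7$.* If some big object is present, then so is the farthest one. By the first two inequalities in (8),
$$F(t)\le-\Delta+\mu\big(\tfrac27m-\tfrac37pk\big)\le0 .$$
If $t<D_C$ and no big object is present, the absent objects have $\sum\omega_v\ge0.3+0.2\mu\ge\mu/2$. By the first and third inequalities in (8),
$$F(t)\le-\Delta+\mu(p-r/2)\le0 .$$

*Suppose $B_C>2/7$.* One big object has bonus at most $2/7$. Three have total bonus at most $(1-0.9)/0.7=1/7$, and four do not fit. So there are exactly two big objects $u,v$. We pair them, and note that $\mu=1$.

If both are present, the second inequality in (8) gives
$$F+\Psi\le m\big(B_C-\tfrac27\big)-\psi\big(2B_C-\tfrac17\big).$$
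The right side is affine in $B_C\in[2/7,4/7]$ and is nonpositive at both ends.

If exactly one is present, it is the chosen vertex $z$. The absent one saves at least $0.3r$, so the same inequality gives
$$F+\Psi\le-0.3r+\tfrac47\psi<0 .$$

If neither is present, the objects present have $\sum\omega_v\le0.4-0.7B_C<0.2$. Since $0.2r\le2/7<(1-p)\beta$, we get $F\le-x$. Finally, $w_u>0.3Q$ gives
$$\Psi\le(0.35-0.63Q)^+\le0.45-0.75Q\le x.\qquad ∎$$

**Theorem 8 (main theorem).** *The cumulative VRP with one depot, a symmetric metric, fuel parameters $a,b>0$, indivisible objects and an unrestricted number of offloads has a deterministic polynomial-time 2.45-approximation algorithm. This holds for equal or unequal weights, and for finite or infinite capacity.*

*Proof.* Normalize the instance so that $a=b=1$. According to the normalized capacity, apply Theorem 5, 6 or 7. Each computes at most two candidate schedules and returns the cheaper one. The optimal schedule and the random choices of $M$ and $z_C$ are used only in the analysis. ∎

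### 3.1. Computing the partition

We show that the constructions in Lemma 2 can be made deterministic. Apart from the extra break in part 1, the outcome for one anchor is determined by the point $(s_1,U_1)$.

An arm contains at most $n$ cuts, because every weight laid out on it is smaller than $q$. The offset $s_2$ is one of at most two affine functions of $s_1$. Every test that places a cut or assigns an object is therefore a linear inequality in $(s_1,U_1)$ with rational coefficients, and there are polynomially many possible tests.

The corresponding lines divide $(0,q)\times(0,1)$ into polynomially many cells, and the outcome is constant on each cell. In part 3, $U$ is fixed and the cells are intervals.

Evaluate one interior point of each cell. In part 1, also try every position of the extra break, as well as no break. All these outcomes are feasible, and the best is no worse than the expectation. The logarithm and the function $\varphi$ occur only in the analysis, so the algorithm uses rational arithmetic throughout.

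## 4. Conclusion

All four variants studied in [6] can be approximated deterministically within 2.45. Taking $b=\varepsilon a/Q$ makes the fuel of every schedule lie between $a$ and $(1+\varepsilon)a$ times its length. Theorem 8 therefore also gives the factor $2.45(1+\varepsilon)$ for the distance objective, which is below the $5/2$ of [12] for small $\varepsilon$.

We do not know whether our analysis is tight. The algorithm uses additional offloads freely, so it does not settle the question in [6] about a prescribed number of offloads.
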